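# Convex Clustering Crystallized: Newton's Rings in the Median of Means Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering attaches an agent to every observation and draws the agents together with a fusion penalty. The COMET method of De et al. seeks robustness by replacing the average fitting loss with a Median of Means (MoM) over bins of size $b$, redrawn at every iteration. We ask what this does to the fitted losses on clean, continuous data, and we show that it quantizes them. We work in the large-sample limit on a dense neighbour graph. If the least-squares losses have a density and stay away from zero, then for all large $b$ the fitted losses of every global minimizer lie *exactly* on a finite arithmetic progression. Its step is $(6+o(1))/(\alpha b)$, with an explicit constant $\alpha$. Under a weaker condition, which admits solid clusters in dimension at least three, we obtain the same progression asymptotically, together with the leading correction to the least-squares solution. For every $b\ge2$, we show that a regular loss distribution is not even locally optimal.

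## I. Introduction

Clustering methods based on a fusion penalty avoid fixing the number of clusters in advance. Each observation $x_i\in\mathbb R^d$ receives its own agent $u_i$ and pays the loss $\frac12|x_i-u_i|^2$, while the penalty draws neighbouring agents together [2]–[4]. If the losses are averaged and the penalty is quadratic, the result is a linear smoother.

To resist outliers, COMET [1] splits the sample at random into bins of size $b$ and uses the median of the average losses of the bins. This combines three features: the bins have bounded size, they are redrawn at each step, and every observation has a parameter of its own. The optimizer can therefore reshape the whole distribution of the losses, at arbitrarily fine scales. *Which distribution does it choose?*

One would expect a smooth deformation of the least-squares losses. We show that it chooses a lattice distribution. Every observation ends up at one of the distances $\sqrt{2(a+jh)}$, $j\in\mathbb Z$, from its agent. The residuals thus lie on concentric spheres spaced like Newton's rings, although neither the data nor the objective contains a lattice.

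The heuristic reason is as follows. If all losses are rounded to a progression of step $h$, the bin totals also lie on a progression of step $h$. The ties can be used to lower the median total by $h/2$, and hence the objective by $h/(2b)$. Rounding costs only about $\alpha h^2/24$, and the best compromise is $h=6/(\alpha b)$. Our task is to prove that nothing does better, including partial rounding, distorted progressions and progressions with arbitrarily rare defects.

## II. Contributions

- **Exact Crystallization:** When the least-squares residuals avoid zero, every minimizer has all its losses on one arithmetic progression once $b$ is large (Theorem 2). This transfers to minimizers computed from large samples (Corollary 2.1).
- **Sharp Asymptotics:** We determine the step, the minimizer up to $o(1/b)$, and its gain over the least-squares solution up to $o(1/b^2)$ (Theorem 1). The prediction obtained from the influence function misses a term of leading order.
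- **Instability at Every Bin Size:** Rounding strictly improves any regular loss distribution as soon as $b\ge2$ (Theorem 3).

## III. Related Works

**Convex Clustering:** Sum-of-norms penalties create discrete structure by making agents coincide [2]–[4]; a population version is studied in [5]. That structure comes from the kink of the penalty. Here the penalty is smooth, and it is the losses that become discrete.

**Median of Means Minimization:** The closest work is that of Lecué, Lerasle and Mathieu [6]. They identify the partition-averaged MoM criterion as the target of descent with redrawn blocks, and prove convergence under additional hypotheses. Statistical guarantees are available for MoM clustering with finitely many centers [7] and for smoothed MoM criteria in parametric models [8]. The theorem in [1] bounds the error on the median bin. None of these results describes the distribution of the fitted losses.

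**Medians of Sums:** For a fixed law, the lattice term in the central limit theorem is due to Esseen [9], and the median of a long sum was analysed by Haldane and by Hall (see [10]). The half-step gain above is Esseen's term. In our problem the law is the unknown, and it changes with $b$. We control it with the sharp smoothing method of Beurling, Prawitz and Vaaler [15], [16].

**Transport Perturbations and Crystallization:** For differentiable criteria, optimal small Wasserstein perturbations follow the gradient [11], with higher-order corrections studied in [12]. Optimization over i.i.d. laws in a Wasserstein ball is non-convex, and [13] treats it by convex relaxation. Bourne, Peletier and Theil [14] prove crystallization for a planar energy with a transport term, defined on atomic measures. Here continuous laws are admissible, so discreteness must be proved as well as periodicity. We know of no earlier crystallization theorem for a quantile criterion.

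## IV. The Method under Study

Let $x_1,\dots,x_n$ be i.i.d. from a law $P$ with compact support $\mathcal X\subset\mathbb R^d$. Let $B$ be a uniformly random family of $l=\lfloor n/b\rfloor$ disjoint bins of size $b$. COMET draws a new $B$ at each step, so its search directions are stochastic gradients of

$$
\bar C_n(u_1,\dots,u_n)=\mathbb E_B\Big[\operatorname*{Median}_{j\le l}\ \frac1{2b}\sum_{i\in B_j}|x_i-u_i|^2\Big]+\frac{\gamma_n}2\sum_{i,j}w_{ij}|u_i-u_j|^2. \tag{4.1}
$$

Projecting the agents onto the convex hull of $\mathcal X$ increases neither term. By a *minimizer* we always mean a global minimizer with values in this hull; competitors need not lie in it. As in the theory of [1], we omit the clipping of the penalty, which is inactive when its level exceeds $\operatorname{diam}(\mathcal X)^2$.

**(A1)** There is a bounded, symmetric, $P\otimes P$-a.e. continuous kernel $K\ge0$ such that, almost surely,
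$$n^{-2}\sum_{i,j}\big|n^2\gamma_n(w_{ij}+w_{ji})-K(x_i,x_j)\big|\to0.$$

By the Glivenko–Cantelli theorem for balls, this holds for the Gaussian $k$-nearest-neighbour weights of [1] if $P$ has a density and both $k/n$ and $n^2\gamma_n$ have positive limits.

Let $X$ be the first coordinate on $\mathcal X\times[0,1]$, equipped with $P\otimes\mathrm{Leb}$. An *agent* is a random vector $U$ on this space, so every joint law of $(X,U)$ is allowed. Its *loss* is $R=\frac12|X-U|^2$. With $R_1,R_2,\dots$ independent copies of $R$ and $(X',U')$ an independent copy of $(X,U)$, define

$$
m_b(R)=\min\{t:\ \mathbb P(R_1+\dots+R_b\le bt)\ge\tfrac12\},
$$
$$
\mathcal C_b(U)=m_b(R)+\tfrac14\,\mathbb E\big[K(X,X')|U-U'|^2\big]. \tag{4.2}
$$

**Proposition 1.** *Assume (A1) and fix $b$. Then $\mathcal C_b$ has a minimizer. Almost surely, for any minimizers $(\hat u_i)$ of $\bar C_n$, every weak limit point of $\frac1n\sum_i\delta_{(x_i,\hat u_i)}$ is the law of $(X,U)$ for a minimizer $U$ of $\mathcal C_b$.*

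Write $\|\cdot\|_p$ for $L^p$ norms and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. Put
$$D=\mathbb E[K(X,X')\mid X],\qquad \mathcal KU=\mathbb E[K(X,X')U'\mid X],\qquad H=1+D-\mathcal K.$$
The penalty equals $\frac12\langle U,(H-I)U\rangle$, so $H\ge I$. The operator $\mathcal K$ is compact on $L^2$ and bounded from $L^1$ to $L^\infty$.

Replacing $m_b(R)$ by $\mathbb ER$ gives the least-squares problem. Its solution, residual and loss are
$$U_\infty=H^{-1}X,\qquad y=X-U_\infty,\qquad Z=\tfrac12|y|^2.$$
We use two conditions on this solution.

**(A2)** $Z$ has a density, and $\mathbb E[1/Z]<\infty$.

**(A3)** $Z$ is bounded below by a positive constant.

## V. Theoretical Properties

Let $\sigma^2$ and $\kappa_3$ be the variance and third cumulant of $Z$. Define

$$
\alpha=\mathbb E\,\frac{1+D}{|y|^2},\qquad
g=\Big(\frac{(Z-\mathbb EZ)^2-\sigma^2}{2\sigma^2}-\frac{\kappa_3(Z-\mathbb EZ)}{3\sigma^4}\Big)y,\qquad v_*=H^{-1}g,
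$$

and let $Z_b=Z+y\cdot v_*/b$. The vector $g$ is the gradient, with respect to the residual, of the classical gap $\kappa_3/(6\sigma^2)$ between the mean and the median of a long sum. Both $g$ and $v_*$ are bounded functions of $X$.

### A. Asymptotic Shape of the Minimizers

**Theorem 1.** *Assume (A1) and (A2). For each $b$, let $U_b$ minimize $\mathcal C_b$ and let $R^{(b)}$ be its loss. There are progressions $\Lambda_b=a_b+h_b\mathbb Z$ with $bh_b\to6/\alpha$ such that, for large $b$,*

$$
\mathbb E\operatorname{dist}(R^{(b)},\Lambda_b)^2\le h_b^2\,\frac{\log b}{b}. \tag{5.1}
$$

*If $[Z_b]$ denotes the point of $\Lambda_b$ nearest to $Z_b$, then*

$$
U_b=U_\infty-\frac{v_*}{b}-\big([Z_b]-Z_b\big)\frac{y}{|y|^2}+o_{L^2}(1/b), \tag{5.2}
$$
$$
\mathcal C_b(U_b)=\mathcal C_b(U_\infty)-\frac1{b^2}\Big(\frac{\langle g,v_*\rangle}2+\frac3{2\alpha}\Big)+o(b^{-2}). \tag{5.3}
$$

Differentiating the criterion predicts only the terms containing $v_*$. The rounding term in (5.2) has norm of exact order $1/b$, so it belongs to the leading effect of the median.

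### B. Exact Crystallization

**Theorem 2.** *Assume (A1)–(A3). There exist $b_0$ and $\varepsilon_b\to0$ with the following property. For every $b\ge b_0$ and every minimizer $U$ of $\mathcal C_b$, there are $a,h$ with $|\alpha bh/6-1|\le\varepsilon_b$ such that*

$$
\tfrac12|X-U|^2\in a+h\mathbb Z\qquad\text{almost surely}.
$$

*In particular, the fitted loss takes finitely many values.*

**Corollary 2.1.** *Under the same assumptions, fix $b\ge b_0$. Almost surely, any minimizers of (4.1) satisfy*

$$
\inf_{a\in\mathbb R,\ |\alpha bh/6-1|\le\varepsilon_b}\ \frac1n\sum_{i=1}^n\operatorname{dist}\big(\tfrac12|x_i-\hat u_i|^2,\ a+h\mathbb Z\big)\longrightarrow0\qquad(n\to\infty).
$$

### C. Small Bins

**Theorem 3.** *Assume (A1) and let $b\ge2$. Suppose the loss $R$ of a bounded agent $U$ has a bounded density $\rho$, and that $\rho^{*b}(b\,m_b(R))>0$. Then $U$ is not a local minimizer of $\mathcal C_b$, even in the uniform norm.*

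All proofs are given in the supplementary material.

## VI. Case Study on Separated Clusters

Take clusters of equal mass whose mutual distances exceed their diameters. Let $k/n$ tend to the mass of one cluster, and give all edges equal weight. Then $K$ is constant within clusters and zero between them, and $D>0$ is a constant. If $\theta$ is the mean of the cluster containing $X$, then

$$
y=\frac D{1+D}(X-\theta),\qquad h_b\sim\frac{6D^2}{(1+D)^3\,b\ \mathbb E|X-\theta|^{-2}}.
$$

**Annuli.** For planar clusters uniform on $1\le|x-\theta|\le2$, we have $\mathbb E|X-\theta|^{-2}=\frac23\log2$, and Theorem 2 applies. The range of $Z$ spans asymptotically $\frac{\log 2}{6}(1+D)b$ steps.

**Balls.** For clusters uniform on unit balls in dimension $d\ge3$, we have $\mathbb E|X-\theta|^{-2}=d/(d-2)$, and Theorem 1 applies. The range of $Z$ spans asymptotically $\frac{d}{12(d-2)}(1+D)b$ steps.

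## VII. Limitations

Our results concern global minimizers of the averaged objective on dense graphs, with $n\to\infty$ at fixed $b$. We do not prove that the Adam iterates of [1] reach these minimizers, and we report no experiments. The threshold $b_0$ depends on $P$ and $K$ and is not explicit. Without (A3), we prove only asymptotic crystallization. For small $b$, Theorem 3 excludes regular minimizers but does not identify the optimal ones.

## VIII. Conclusion

When each observation has its own parameter, a median of means over redrawn bins rewards arithmetic structure in the losses. The reward is linear in the step of the progression, whereas the cost of rounding is quadratic. For large bins, this balance determines the leading correction to least squares and, under (A3), forces an exact arithmetic progression.

## References

[1] S. De, K. Chowdhury, B. Mandal, S. Ghosh, S. Das, D. Paul and S. Chakraborty, "Convex clustering redefined: Robust learning with the median of means estimator," arXiv:2511.14784.

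[2] K. Pelckmans, J. De Brabanter, J. Suykens and B. De Moor, "Convex clustering shrinkage," PASCAL Workshop, 2005.

[3] T. Hocking, A. Joulin, F. Bach and J.-P. Vert, "Clusterpath: An algorithm for clustering using convex fusion penalties," ICML, 2011.

[4] E. Chi and K. Lange, "Splitting methods for convex clustering," *J. Comput. Graph. Statist.*, 2015.

[5] A. Dunlap and J.-C. Mourrat, "Sum-of-norms clustering does not separate nearby balls," *J. Mach. Learn. Res.*, 2024.

[6] G. Lecué, M. Lerasle and T. Mathieu, "Robust classification via MOM minimization," arXiv:1808.03106.

[7] D. Paul, S. Chakraborty, S. Das and J. Xu, "Uniform concentration bounds toward a unified framework for robust clustering," NeurIPS, 2021.

[8] S. Minsker, "Asymptotic normality of robust risk minimizers," arXiv:2004.02328.

[9] C.-G. Esseen, "Fourier analysis of distribution functions," *Acta Math.* 77, 1945.

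[10] P. Hall, "On the limiting behaviour of the mode and median of a sum of independent random variables," *Ann. Probab.* 8, 1980.

[11] D. Bartl, S. Drapeau, J. Obłój and J. Wiesel, "Sensitivity analysis of Wasserstein distributionally robust optimization problems," arXiv:2006.12022.

[12] N. Sauldubois, "Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems," arXiv:2609.25345.

[13] A. Kharitenko, M. Fochesato, A. Tsiamis, N. Schmid and J. Lygeros, "Distributionally robust optimization over Wasserstein balls with i.i.d. structure," arXiv:2503.23543.

[14] D. Bourne, M. Peletier and F. Theil, "Optimality of the triangular lattice for a particle system with Wasserstein interaction," arXiv:1212.6973.

[15] J. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.* 12, 1985.

[16] H. Prawitz, "Limits for a distribution, if the characteristic function is given in a finite domain," *Skand. Aktuarietidskr.*, 1972.

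[17] R. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.

[18] V. Zolotarev, "Estimates of the difference between distributions in the Lévy metric," *Proc. Steklov Inst. Math.* 112, 1971.

## Appendix: Supplementary Material

In Sections B–D, $b\to\infty$, possibly along a subsequence, and dependence on $b$ is often suppressed. All agents and losses are uniformly bounded, and the positive constants $c,C$ do not depend on $b$. Estimates are proved along arbitrary sequences satisfying their hypotheses, and are therefore uniform. We write $\varphi_R$ for the characteristic function of $R$. To change a loss *radially* is to rescale the residual $X-U$ without changing its direction.

### A. Proof of Proposition 1

Suppose that the empirical laws of pairs $(x_i,u_i)$, with $u_i$ in the hull, converge to the law of $(X,U)$. By (A1), the penalties converge. Two random bins are asymptotically independent, so the empirical law of the bin means converges weakly, in probability over $B$, to the law of $\bar R=(R_1+\dots+R_b)/b$.

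Hence the first term of (4.1) has lower limit at least $m_b(R)$. It has upper limit at most $t$ whenever $\mathbb P(\bar R\le t)>\frac12$.

Now take any hull-valued $U$, and replace it by $X$ independently with probability $\epsilon$. The probability that the new bin mean is at most $m_b(R)$ is at least $\epsilon^b+(1-\epsilon^b)/2>\frac12$. Sampling each $u_i$ from the new conditional law given $x_i$ shows that, almost surely,
$$\limsup_n\min\bar C_n\le\mathcal C_b(U)+C\epsilon.$$
Apply this along a minimizing sequence of agents, with $\epsilon\to0$. Together with the lower bound, it shows that every limit point is a minimizer. Limit points exist by compactness. ∎

### B. Two Auxiliary Lemmas

Let $G_R$ be the distribution function of $\sum_{i\le b}(R_i-\mathbb ER)$, and let $M(R)=b(m_b(R)-\mathbb ER)$ be its lower median. Put

$$
\chi(R)=\frac{\kappa_3(R)}{6\operatorname{Var}R},\qquad f_R=(2\pi b\operatorname{Var}R)^{-1/2},\qquad f=f_Z,
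$$
$$
\omega(R)=b^2\wedge\inf\{\omega\ge1:\ |\varphi_R(\omega)|^b\ge b^{-3}\}.
$$

Since $Z$ has a density, $\sup_{|\omega|\ge c}|\varphi_Z(\omega)|<1$ for every $c>0$. Also
$$|\varphi_R(\omega)-\varphi_Z(\omega)|\le|\omega|\,\|R-Z\|_1. \tag{A.1}$$
Consequently $\omega(R)\ge b^2\wedge(c/\|R-Z\|_1)$ for large $b$.

**Lemma 1.** *Suppose $\|R-Z\|_1\to0$. For $s=M(Z)+o(1)$,*

$$
\Big|\frac{G_R(s)-\frac12}{f_R}-\big(s-M(Z)+\chi(R)-\chi(Z)\big)\Big|\le\frac{\pi+o(1)}{\omega(R)}+o(1/b). \tag{A.2}
$$

*In particular, the right side also bounds $|M(R)-M(Z)+\chi(R)-\chi(Z)|$.*

*If $\|R-Z\|_1=O(1/b)$, then the distribution function $F$ of a sum of $b$ or $b-1$ copies of $R$ satisfies, for $t,t'=b\mathbb EZ+O(1)$,*

$$
F(t)=\tfrac12+O(f),\qquad F(t)-F(t')=f\,\big(t-t'+O(1/b)\big). \tag{A.3}
$$

*Proof.* Let $\Gamma$ be the Edgeworth approximation to $G_R$, with terms through order $b^{-3/2}$. Hats denote Fourier–Stieltjes transforms.

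For each $L>0$, Beurling's function [15] provides a majorant and a minorant of $\mathbf 1_{(-\infty,0]}$, each at $L^1$ distance $\pi/L$ from it. Their derivatives have Fourier support in $[-L,L]$ and $L^1$ norm bounded by an absolute constant. Integrating their translates against $dG_R$ and $d\Gamma$ gives

$$
\sup|G_R-\Gamma|\le\frac\pi L\sup|\Gamma'|+C\int_{-L}^{L}\frac{|\hat G_R-\hat\Gamma|(\omega)}{|\omega|}\,d\omega .
$$

Take $L=\omega(R)$. For $|\omega|\le c$, the standard expansion [17, §9] bounds the numerator by $Cb^{-2}(z^6+z^{12})e^{-z^2/4}$, where $z=\omega\sqrt{b\operatorname{Var}R}$. Its constants depend only on bounds for the variance and the sixth moment. For $c\le|\omega|\le1$, the numerator is exponentially small by (A.1). For $1\le|\omega|<L$, it is $O(b^{-3})$. The integral is therefore $O(b^{-2})=o(f_R/b)$.

Next, $\sup|\Gamma'|=(1+o(1))f_R$. Taylor expansion gives, for bounded $s$,
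$$\Gamma(s)=\tfrac12+f_R\big(s+\chi(R)+q(s)/b+o(1/b)\big),$$
where $q$ is a polynomial determined by the first five cumulants of $Z$. Here we used that the cumulants of $R$ converge to those of $Z$.

For $R=Z$, these estimates give $M(Z)=O(1)$ and $M(Z)+\chi(Z)+q(M(Z))/b=o(1/b)$. Subtracting this relation proves (A.2). Under the last hypothesis of the lemma, $\omega(R)\ge cb$ and $f_R=f(1+O(1/b))$. The same estimates, with $b$ or $b-1$ summands, then give (A.3). ∎

**Lemma 2.** *Let $bh\to\lambda\in(0,\infty)$. Let $\tilde Z=Z+Y_b/b$, where $Y_b$ converges in probability, and let $a=a(b)$ be arbitrary.*

*(i) For fixed $A\in L^1$ and Riemann integrable, 1-periodic $F$, we have $\mathbb E[A\,F((\tilde Z-a)/h)]\to\mathbb EA\int_0^1F$.*

*(ii) If $\|R-Z\|_1=O(1/b)$ and $|R-\tilde Z|\le h/2+o_P(h)$, then $\limsup_b\sup_{1\le|\omega|\le\pi/h}|\varphi_R(\omega)|<1$.*

*Proof.* (i) By Weyl's approximation argument, it suffices to treat $F(x)=e^{2\pi ijx}$ with $j\ne0$. Dominated convergence lets us replace $Y_b/(bh)$ by its limit $Y/\lambda$. The complex measure $\mathbb E[Ae^{2\pi ijY/\lambda};Z\in\cdot\,]$ is absolutely continuous, so the Riemann–Lebesgue lemma applies.

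(ii) Otherwise, along a subsequence and for some $\omega\in[1,\pi/h]$, the variable $\omega R$ concentrates near a point modulo $2\pi$. By (A.1), we may assume that $\omega/b$ has a positive limit. By (i) with step $2\pi/\omega$, the variable $\omega\tilde Z$ is asymptotically uniform modulo $2\pi$. This contradicts $|\omega R-\omega\tilde Z|\le\pi/2+o_P(1)$. ∎

### C. Proof of Theorem 1

Write $U=U_\infty-v$, so that $R=\frac12|y+v|^2$. Completing the square in the least-squares objective shows that $b\,\mathcal C_b(U)$ equals a constant plus
$$J(v)=\tfrac b2\langle v,Hv\rangle+M(R).$$
Differentiating the cumulants gives
$$\chi(R)-\chi(Z)=\langle g,v\rangle+O(\|v\|_2^2). \tag{A.4}$$
Set $\xi=bv-v_*$ and

$$
\mathcal E(v):=b\big(J(v)-J(0)\big)+\tfrac12\langle g,v_*\rangle=\tfrac12\langle\xi,H\xi\rangle+b\big(M(R)-M(Z)+\langle g,v\rangle\big). \tag{A.5}
$$

**Step 1: A competitor.** Fix $\lambda>0$ and $\epsilon\in(0,\frac12)$, and let $h=\lambda/b$. Let $\tilde Z=Z_b+\Upsilon/b^2$, where $\Upsilon$ is the uniform second coordinate. The law of $\tilde Z$ has no atoms, and $\tilde Z\ge-Cb^{-2}$.

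For $a\in[0,h/2]$, let $R$ be the point of $\{a,a+h,a+2h,\dots\}$ nearest to $\tilde Z$. Then $\mathbb ER$ is continuous in $a$. By Lemma 2(i), it equals $\mathbb E\tilde Z+o(h)$, uniformly in $a$. Thus $b(a-\mathbb ER)$ sweeps an interval longer than $h$, and we can choose $a$ so that

$$
s:=M(Z)-\langle g,v_*\rangle/b-(\tfrac12-\epsilon)h\ \in\ b(a-\mathbb ER)+h\mathbb Z .
$$

Realize the loss $R$ by changing the residual $y+v_*/b$ radially, in any direction if it vanishes. Then
$$|\xi|\le C\min\big(|y+v_*/b|^{-1},\sqrt b\big)\le C/|y|,$$
and $\xi-b(R-\tilde Z)y/|y|^2\to0$ pointwise. By (A2), this convergence also holds in $L^2$.

Lemma 2(i) now gives $\xi\rightharpoonup0$ and $\mathbb E(1+D)|\xi|^2\to\alpha\lambda^2/12$. As $\mathcal K$ is compact, $\langle\xi,H\xi\rangle$ has the same limit.

The function $|\varphi_R|$ is even and $2\pi/h$-periodic, so Lemma 2(ii) gives $\omega(R)\ge2\pi/h-1$. Moreover, $G_R$ is constant on $[s,s+h)$. By (A.2) and (A.4),

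$$
G_R(s)=G_R\big(s+(1-\tfrac\epsilon2)h\big)\ge\tfrac12+f_R\big(\tfrac\epsilon2h-o(h)\big)>\tfrac12 .
$$

Hence $M(R)\le s$, and $\mathcal E(v)\le\alpha\lambda^2/24-(\frac12-\epsilon)\lambda+o(1)$. Taking $\lambda=6/\alpha$ and letting $\epsilon\downarrow0$, we obtain

$$
\limsup_b\ \min\mathcal E\le-\frac3{2\alpha}. \tag{A.6}
$$

**Step 2: A minimizer is close to a progression.** Now let $v$ be a minimizer. A median lies within one standard deviation of the mean, so
$$\tfrac b2\|v\|_2^2\le M(Z)-M(R)=O(\sqrt b).$$
Thus Lemma 1 applies. It improves the right side to $C\|v\|_2+o(1/b)$, and therefore $\|v\|_2=O(1/b)$.

Put $h=h_b=2\pi/\omega(R)=O(1/b)$. Lemma 1, (A.4) and (A.5) give

$$
\mathcal E(v)\ge\tfrac12\langle\xi,H\xi\rangle-\tfrac12bh-o(1). \tag{A.7}
$$

Pass to a subsequence along which $bh\to\lambda$ and $\xi\rightharpoonup\bar\xi$. By (A.6), $\lambda>0$. Hence $\omega(R)<b^2$ and
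$$1-|\varphi_R(2\pi/h)|\le3\log b/b.$$
Choose $a_b$ so that $\mathbb Ee^{2\pi i(R-a_b)/h}$ is positive. The inequality $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$ then proves (5.1).

**Step 3: The cost of being close.** Let $\xi_0=\xi-\bar\xi$ and
$$\varrho=b\operatorname{dist}\big(Z+y\cdot(v_*+\bar\xi)/b,\ \Lambda_b\big).$$
We have $bR=bZ+y\cdot(v_*+\bar\xi)+y\cdot\xi_0+o_P(1)$. By (5.1), it follows that
$$|y||\xi_0|\ge|y\cdot\xi_0|\ge\varrho-o_P(1).$$
The negative part of $|\xi_0|^2-\varrho^2/|y|^2$ is dominated by $C/|y|^2$, so it tends to zero in $L^1$. Compactness of $\mathcal K$ and Lemma 2(i) yield

$$
\langle\xi,H\xi\rangle=\langle\bar\xi,H\bar\xi\rangle+\mathbb E(1+D)|\xi_0|^2+o(1)\ge\|\bar\xi\|_2^2+\frac{\alpha\lambda^2}{12}-o(1).
$$

Inserting this in (A.7) gives

$$
\mathcal E(v)\ge\tfrac12\|\bar\xi\|_2^2+\frac\alpha{24}\Big(\lambda-\frac6\alpha\Big)^2-\frac3{2\alpha}-o(1).
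$$

Comparison with (A.6) proves (5.3). It also forces $\bar\xi=0$, $\lambda=6/\alpha$, and $|\xi|^2-\varrho^2/|y|^2\to0$ in $L^1$.

Consequently $|\xi|^2$ is uniformly integrable, and the component of $\xi$ orthogonal to $y$ tends to zero in probability. Also $b|R-Z_b|=\varrho+o_P(1)$. By Lemma 2(i), the probability that $Z_b$ is within $o(h)$ of a midpoint of $\Lambda_b$ tends to zero. Together with (5.1), this gives
$$R=[Z_b]+o_P(h). \tag{A.8}$$
Thus $\xi-b([Z_b]-Z_b)y/|y|^2\to0$ in probability, and hence in $L^2$. This is (5.2). Every subsequence has a further subsequence with these properties, so they hold along the full sequence. ∎

### D. Proof of Theorem 2

Take any sequence of minimizers $v$, with losses $R$. For a competitor $v'$ with loss $R'$, set

$$
J(v',t')=\tfrac b2\langle v',Hv'\rangle+t'-b\,\mathbb ER',\qquad \Pi(R',t')=\mathbb P(R'_1+\dots+R'_b\le t').
$$

With $t=b\,m_b(R)=b\mathbb EZ+O(1)$, the pair $(v,t)$ minimizes $J$ subject to $\Pi\ge\frac12$. We first find the price of violating this constraint. The error term must be relative, since the defects that we wish to exclude may be arbitrarily small.

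**Lemma 3.** *Suppose $\|v'\|_2=O(1/b)$, $t'=b\mathbb EZ+O(1)$, and $\Pi(R',t')\ge\frac12+f\Delta$, where $\Delta=O(1)$ has either sign. Then*
$$J(v,t)\le J(v',t')-\Delta+o(|\Delta|).$$

*Proof.* Suppose that $R',R''$ are within $O(1/b)$ of $Z$ in $L^1$ and differ only on a set of probability $\epsilon$. Interpolate linearly between their laws. The derivative of $\Pi(\cdot,t')$ along this segment is $b\,\mathbb E[F(t'-R'')-F(t'-R')]$, where $F$ is the distribution function of a sum of $b-1$ variables from the interpolated law. By (A.3),

$$
\Pi(R'',t')-\Pi(R',t')=-f\big(b\,\mathbb E(R''-R')+O(\epsilon)\big). \tag{A.9}
$$

We may assume $\Delta\neq0$. The set $\{|v'|\le b^{-1/2}\}$ has probability tending to one. Choose a subset of it with probability
$$\epsilon=b^{-1/2}|\Delta|\,(1-b^{-1/4}\operatorname{sgn}\Delta).$$
On this subset, change the loss radially by $b^{-1/2}\operatorname{sgn}\Delta$. By (A3), the agents move by $O(b^{-1/2})$. By (A.9), the constraint now holds.

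The term $-b\mathbb ER'$ changes by $-\Delta+o(|\Delta|)$. Since $|Hv'|\le Cb^{-1/2}$ on the subset, the quadratic term changes by $O(\epsilon)=o(|\Delta|)$. ∎

**Step 1: $\|v\|_\infty\to0$.** Otherwise there are $\delta>0$ and, along a subsequence, sets of probability $\epsilon\in(0,b^{-2}]$ on which $|v|>\delta$. Replace $v$ by zero there, and call the result $v'$.

By (A.9), Lemma 3 applies with $t'=t$ and $\Delta=-b\mathbb E(R'-R)-C\epsilon=O(b\epsilon)$. The terms containing $\mathbb E(R'-R)$ cancel, and we obtain

$$
0\le\tfrac b2\big(\langle v',Hv'\rangle-\langle v,Hv\rangle\big)+o(b\epsilon)\le-\tfrac12b\epsilon\delta^2+Cb\epsilon\|v\|_1+o(b\epsilon).
$$

This is impossible for large $b$.

**Step 2: Fitting the progression.** Write $R=a_b+h_b(N+\eta_0)$, with $N$ an integer and $|\eta_0|\le\frac12$. We have $\operatorname{sd}(N)\asymp b$ and $|N-\mathbb EN|\le Cb$. The $L^2$ projection of $\eta_0$ on the span of $1$ and $N$ is therefore bounded by $C\|\eta_0\|_2=o(1)$. Absorbing it into the offset and the step gives

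$$
R=a+h(N+\eta),\qquad \mathbb E\eta=\mathbb E[N\eta]=0,\qquad|\eta|\le0.51,\qquad bh\to6/\alpha .
$$

By (5.1), $V:=b\,\mathbb E\eta^2=O(\log b)$. It suffices to prove that $V=0$ for large $b$. Suppose that $V>0$ along a subsequence.

For independent copies $(N_i,\eta_i)$, put $T_m=\sum_{i\le m}N_i$ and $\zeta_m=\sum_{i\le m}\eta_i$. Write $T=T_b$, $\zeta=\zeta_b$ and $p=fh\asymp b^{-3/2}$. We need four local estimates.

- **(a)** For $b/30\le m\le b$ and all $j$, we have $\mathbb P(T_m=j)\le Cp$ and $|\mathbb E[\zeta_m;T_m=j]|\le Cp\,\mathbb E|\eta|$.
- **(b)** If $b-3\le m\le b$ and $h|j-m\mathbb EN|=O(1)$, then $\mathbb P(T_m=j)=(1+o(1))p$.
- **(c)** For all $j$, $|\mathbb P(T=j+1)-\mathbb P(T=j)|\le Cp/b$.
- **(d)** For $|s|\le b^{1/10}$ and all $j$, $\big|\mathbb E[e^{is\zeta};T=j]-\mathbb Ee^{is\zeta}\,\mathbb P(T=j)\big|\le Cp|s|b^{-1/3}$.

To prove them, let $W=h(N-\mathbb EN)$ and $\underline\omega=|\omega|\wedge1$. By (A.8), Lemma 2(ii) applies to $a+hN$. Together with (A.1) and $\operatorname{Var}W\to\sigma^2$, it gives
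$$|\varphi_W(\omega)|\le e^{-c\underline\omega^2}\qquad(|\omega|\le\pi/h).$$
The inversion formula

$$
\mathbb P(T_m=j)=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\varphi_W(\omega)^me^{-i\omega h(j-m\mathbb EN)}\,d\omega
$$

now gives (b), (c) and the first half of (a). For the second half, the factor $\varphi_W^m$ is replaced by $m\,\mathbb E[\eta e^{i\omega W}]\varphi_W^{m-1}$. Orthogonality gives $|\mathbb E[\eta e^{i\omega W}]|\le C\underline\omega^2\mathbb E|\eta|$, and integration finishes (a).

For (d), expansion of $e^{is\eta}$ gives

$$
\big|\mathbb Ee^{i\omega W+is\eta}-\varphi_W(\omega)\varphi_\eta(s)\big|\le C\big(|s|\,\underline\omega^2\,\mathbb E|\eta|+s^2\underline\omega\,\mathbb E\eta^2\big)=:r.
$$

Here $r\le o(1)\underline\omega^2+o(1/b)$, so the $b$-th powers differ by at most $Cbr\,e^{-cb\underline\omega^2}$. Inversion bounds the left side of (d) by $Cp(|s|\mathbb E|\eta|+s^2\sqrt b\,\mathbb E\eta^2)$, which suffices.

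**Step 3: Removing the defects.** Write $t=ba+h(k+\tau)$, where $k$ now denotes an integer and $|\tau|\le\frac12$. By (b), $\mathbb P(T=k)\sim p$. Let $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on $T=k$, and define

$$
\Theta=\frac{\mathbb P(T+\zeta\le k+\tau)-\mathbb P(T\le k)}{\mathbb P(T=k)} .
$$

Change the loss radially to $R'=a+hN$, and take $t'=ba+hk$. Then $\mathbb ER'=\mathbb ER$. By (A3) and Step 1, $|v'-v|\le Ch|\eta|$.

Apply Lemma 3 with $\Delta=-\mathbb P(T=k)\Theta/f$, which is $O(1)$ by (A.3). After division by $h$, it gives

$$
\tau\le(1+o(1))\,\Theta+Cb\,\mathbb E\big[|Hv||\eta|\big]+ChV. \tag{A.10}
$$

The last two terms are $o(1)$ by the Cauchy–Schwarz inequality.

**Step 4: $V\to0$ and $\tau\to0$.** Zolotarev's inequality [18] bounds the Lévy distance between laws with characteristic functions $\varphi_1,\varphi_2$ by
$$C\int_0^L\frac{|\varphi_1-\varphi_2|(s)}{s}\,ds+\frac{C\log L}{L}\qquad(L\ge2).$$
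Take $L=b^{1/10}$. By (c) and (d), for $|j|\le\log^2b$ the law of $\zeta$ given $T=k+j$ is within Lévy distance $\delta=b^{-1/11}$ of its unconditional law. Now

$$
\Theta=\sum_j\frac{\mathbb P(T=k+j)}{\mathbb P(T=k)}\Big(\mathbb P(\zeta\le\tau-j\mid T=k+j)-\mathbf 1_{j\le0}\Big).
$$

The terms with $|j|>\log^2b$ contribute $o(1)$, by Bernstein's inequality and $V=O(\log b)$. In the other terms, the ratio is $1+O(b^{-1}\log^2b)$. Since $\sum_j(\mathbf 1_{j\le x}-\mathbf 1_{j\le0})=\lfloor x\rfloor$, we conclude that

$$
\Theta\le\mathbb E\lfloor\tau+\delta-\zeta\rfloor+o(1)=\tau-\mathbb E\{\tau+\delta-\zeta\}+o(1),
$$

where braces denote the fractional part. But (A.10) gives $\Theta\ge\tau-o(1)$. The expected fractional part therefore tends to zero, and $\mathbb Ee^{2\pi i(\zeta-\tau)}\to1$.

As $|\eta|\le0.51$ and $\mathbb E\eta=0$, we have $0\le\mathbb E\cos2\pi\eta\le1-cV/b$ and $|\mathbb E\sin2\pi\eta|\le CV/b$. Hence $|\mathbb Ee^{2\pi i\zeta}|\le e^{-cV}$, which forces $V\to0$. Then $\zeta\to0$ in probability, and so $\tau\to0$.

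**Step 5: The defects of a bin do not cancel.** Let $\beta=\mathbb E_k|\zeta-\tau|$. We claim that every bounded random variable $A\ge0$ satisfies

$$
b\,\mathbb E\big[A|\eta|\big]\le C\big(\beta+\mathbb E|\eta|\big)\big(\sqrt b\,\|A\|_2+\|A\|_\infty\big). \tag{A.11}
$$

By scaling, we may assume $A\le1$ and $b\,\mathbb EA^2\le\frac18$, and bound the left side by $C(\beta+\mathbb E|\eta|)$. Include a copy $A_i$ of $A$ with each $(N_i,\eta_i)$.

Let $m=\lfloor b/2\rfloor$. Conditioning on the first $m$ copies, Jensen's inequality and (a) give
$$\mathbb E_k|\zeta_m-\tau|\le\beta+C\mathbb E|\eta|.$$
The same holds for the next $m$ copies. Put $d_i=\eta_i-\eta_{m+i}$ for $i\le m$. Swapping copies $i$ and $m+i$ preserves $\mathbb P_k$ and changes the sign of $d_i$. Khintchine's inequality therefore gives

$$
\mathbb E_k\Big(\sum_id_i^2\Big)^{1/2}\le C\,\mathbb E_k\Big|\sum_id_i\Big|\le C\big(\beta+\mathbb E|\eta|\big).
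$$

On the other hand, the Cauchy–Schwarz inequality, $A_i\le1$ and $(1+x)^{-1/2}\ge1-x$ give

$$
\Big(\sum_{i\le m}d_i^2\Big)^{1/2}\ge\sum_{i\le m}|d_i|A_i\Big(1-\sum_{j\le m,\ j\ne i}A_j^2\Big).
$$

By (b), the law of any three copies under $\mathbb P_k$ has density between $\frac12$ and $2$ with respect to the product law. The $\mathbb E_k$-expectation of the right side is thus at least
$$m\,\mathbb E[|d_1|A_1]\big(\tfrac12-2m\,\mathbb EA^2\big)\ge\tfrac m4\,\mathbb E[A|\eta|].$$
The last step uses Jensen's inequality and $\mathbb E\eta=0$. This proves (A.11).

Apply (A.11) with $A=1$, then with $A=|\eta|$, and then with $A=|Hv|$. Using $V\to0$, $\|v\|_2=O(1/b)$ and Step 1, we get

$$
\mathbb E|\eta|\le\frac{C\beta}{\sqrt b},\qquad V\le C\beta,\qquad b\,\mathbb E\big[|Hv||\eta|\big]=o(\beta). \tag{A.12}
$$

In particular, $\beta>0$.

**Step 6: The contradiction.** We first show that, uniformly in $j$,

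$$
\mathbb E\big[(|\zeta|-0.6)_+^2;\ T=j\big]=o(pV). \tag{A.13}
$$

Split the $b$ indices into 20 nearly equal groups. Let $\zeta^{(i)}$ be the sum defining $\zeta$ with group $i$ omitted. Then $\zeta$ is the average of the variables $\frac{20}{19}\zeta^{(i)}$. By convexity, and by (a) applied to the omitted group, the left side of (A.13) is at most
$$Cp\max_i\mathbb E\big(|\zeta^{(i)}|-0.57\big)_+^2.$$
Bennett's inequality gives $\mathbb P(|\zeta^{(i)}|>x)\le2(10V)^{x/0.51}$ for $x\ge0.57$. Since $V\to0$ and $0.57>0.51$, (A.13) follows.

For large $b$ we have $|\tau|\le0.1$. For $j\ge1$, the event $\zeta\le\tau-j$ then implies $|\zeta|-0.6\ge0.3j$. By (A.13), the terms with $j\ge1$ in the series for $\Theta$ sum to $o(V)$. Those with $j<0$ are nonpositive. Hence
$$\Theta\le-\mathbb P_k(\zeta>\tau)+o(V).$$

Insert this in (A.10) and use (A.12). Since $|\mathbb E_k\zeta|\le C\mathbb E|\eta|=o(\beta)$ by (a), we obtain

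$$
\mathbb E_k\big[\tau-\zeta+0.9\cdot\mathbf 1_{\zeta>\tau}\big]\le o(\beta).
$$

The integrand is at least $|\zeta-\tau|/8$ when $\zeta-\tau\le0.8$. Otherwise $\zeta>0.7$, and the integrand is at least $|\zeta-\tau|/8-C(|\zeta|-0.6)_+^2$. By (A.13) and (A.12), it follows that $\beta/8\le o(\beta)$. This contradicts $\beta>0$.

Thus $\eta=0$ almost surely for large $b$. The sequence of minimizers was arbitrary, so $b_0$ and $\varepsilon_b$ can be chosen uniformly over all minimizers. ∎

### E. Proof of Corollary 2.1

By Proposition 1, every subsequence of the empirical laws has a further subsequence converging to the law of $(X,U)$ for a minimizer $U$. Take $a,h$ from Theorem 2 for this $U$. The function $\operatorname{dist}(\frac12|x-u|^2,a+h\mathbb Z)$ is bounded and continuous, and it vanishes almost surely under the limit law. Its empirical average therefore tends to zero. ∎

### F. Proof of Theorem 3

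Let $t=b\,m_b(R)>0$, and let $h\to0$ along values for which $t-h/4\in h\mathbb Z$. Round $R$ radially to the nearest point $R_h$ of $h\mathbb Z$, and call the new agent $U_h$. Then
$$|U_h-U|\le\min\big(\sqrt h,\ h/\sqrt{2R}\big).$$
Since $\rho$ is bounded, $\|U_h-U\|_2^2=o(h)$ and $R^{-1/2}\in L^1$. Dominated convergence gives

$$
\frac{U_h-U}h+\frac{R_h-R}h\cdot\frac{X-U}{2R}\to0\quad\text{in }L^1 .
$$

The factor $(R_h-R)/h$ is a periodic function of $R/h$ with mean zero. By the argument of Lemma 2(i), the penalty therefore changes by $o(h)$.

Let $S$ and $S_h$ be sums of $b$ copies of $R$ and $R_h$. Uniformly in $s\in h\mathbb Z$,
$$\mathbb P(S_h=s)=h\rho^{*b}(s)+o(h). \tag{A.14}$$
For continuous $\rho$, this is a Riemann sum approximation. The general case follows because, for $b\ge2$, replacing $\rho$ by a similarly bounded $\tilde\rho$ changes both main terms by at most $Ch\|\rho-\tilde\rho\|_1$. The same approximation shows that $\rho^{*b}$ is continuous.

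Add to each copy of $R_h$ an independent variable uniform on $[-h/2,h/2]$, and call the resulting sum $\tilde S_h$. The density $\rho_h$ of each new summand is the cell average of $\rho$. Its distribution function agrees with that of $R$ at the cell boundaries, so the two differ in $L^1$ by at most $h\|\rho_h-\rho\|_1=o(h)$. Replacing the summands one at a time, and using the bounded densities, gives
$$\sup_x|\mathbb P(\tilde S_h\le x)-\mathbb P(S\le x)|=o(h).$$

The added noise is symmetric and $O(h)$, and $t+h/4$ is a midpoint of $h\mathbb Z$. By (A.14), the masses that the noise carries across this midpoint in the two directions differ by $o(h)$. Therefore

$$
\mathbb P(S_h\le t-h/4)=\mathbb P(\tilde S_h\le t+h/4)+o(h)=\tfrac12+\tfrac h4\rho^{*b}(t)+o(h)>\tfrac12 .
$$

Hence $\mathcal C_b(U_h)\le\mathcal C_b(U)-h/(4b)+o(h)$, while $U_h\to U$ uniformly. ∎
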